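# DiscoPeel: Recovering Category Distributions from a Single Discrepancy Value

Claude

*Autonomous unpublished manuscript*

## Abstract

In discrepancy-aware federated learning, each client reports one number: the KL divergence between its category distribution and a target. This report is regarded as private because a distribution should not be recoverable from a scalar. We show that it usually is, and we determine when. Suppose a client has a random number of samples, at most $M$, in each of $C$ categories. For the uniform target, the discrepancy and the dataset size reveal all the counts, up to order, as long as $C$ is below the threshold $\exp\big((\sqrt2+o(1))\sqrt{\log M\log\log M}\big)$. Below the threshold, our decoder DiscoPeel succeeds in polynomial time. Above it, every decoder fails. For $C=M^\theta$, the recoverable fraction of the counts tends to $1-\rho(1/\theta)$, where $\rho$ is Dickman's function. For fixed $C$, only $\Theta(\log M)$ bits of the discrepancy are needed, and a target with distinct entries also reveals which count belongs to which category.

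## 1. Introduction

Clients in federated learning (FL) often hold very different proportions of the categories. The server can aggregate better if it knows these proportions, but they may be sensitive. FedDisco (Ye et al., 2023) offers a compromise. Each client sends only the discrepancy between its category distribution and a target, measured by KL divergence by default. Its authors argue that the exact distribution cannot be inferred from this value.

Dimension counting supports their argument, since the discrepancy has $(C-2)$-dimensional level sets on the simplex. However, a category distribution is made of integer counts, and a level set may contain very few such points. We therefore ask: **how much of a client's histogram does its discrepancy determine?**

The answer depends on the prime factors of the counts. Our contributions are:

1. We locate the threshold in $C$ for recovering the sorted histogram, and we reach it with a polynomial-time decoder.
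2. We determine the exact fraction of the counts that leaks when $C$ is a power of $M$.
3. For fixed $C$, we show that $\Theta(\log M)$ bits of precision are necessary and sufficient, also for non-uniform targets.
4. We show that, for the uniform target and fixed $C\ge4$, the other three metrics tested in FedDisco do not allow exact recovery.

## 2. Background of Discrepancy-Aware Collaboration

Fix one client. Let $x=(x_1,\dots,x_C)\in\{0,\dots,M\}^C$ be its category counts and $N=\sum_c x_c$ its dataset size. For a target distribution $\mathbf T$ with positive entries, the discrepancy is

$$d=\sum_{c=1}^C \frac{x_c}{N}\log\frac{x_c}{N\mathbf T_c}.$$

This is the direction of KL divergence that stays finite when a category is missing. We use $0\log 0=0$ and $0^0=1$, and we set $d=0$ if $N=0$.

FedDisco's weights depend on dataset size and discrepancy, so we assume that the server receives $(N,d)$. A *decoder* is any rule, possibly randomized, that sees only this pair and the public parameters.

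We write $v_p(n)$ for the exponent of a prime $p$ in $n$, and $\pi(y)$ for the number of primes up to $y$. A positive integer is *$y$-smooth* if it has no prime factor above $y$. Limits are taken as $M\to\infty$, "w.h.p." means with probability $1-o(1)$, and

$$\mathcal L=\exp\sqrt{\log M\log\log M}.$$

## 3. Motivating Observations

For the uniform target, the server can compute the integer $F(x)=(Ne^d/C)^N$, which satisfies

$$F(x)=\prod_c x_c^{\,x_c},\qquad v_p(F(x))=\sum_{c:\,x_c\ne0}x_c\,v_p(x_c). \tag{1}$$

For example, $x=(46,57,85,12)$ gives $F(x)=2^{70}\,3^{69}\,5^{85}\,17^{85}\,19^{57}\,23^{46}$. We observe three things.

i) **A prime that occurs only once displays a count as its exponent.** Here $17$, $19$ and $23$ display $85$, $57$ and $46$.

ii) **Removing known counts exposes new ones.** Dividing out these three counts leaves $2^{24}3^{12}$, which displays $12$.

iii) **Shared primes mislead and can hide information.** The exponents $70$ and $69$ are not counts. The histograms $(4,1,1,1,1)$ and $(2,2,2,2,0)$ have the same $N$ and $F$ (OEIS A383683).

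A decoder must therefore tell genuine exponents from misleading ones, and it may fail when many counts are built from few primes.

## 4. Theoretical Analysis

Our recovery results use the first two assumptions below. The matching limits also use the third.

**Assumption 4.1 (Independence).** The counts $x_1,\dots,x_C$ are independent.

**Assumption 4.2 (Spread).** There are constants $H\ge1$ and $\gamma\in(0,1]$ such that $\Pr(x_c=n)\le Hn^{\gamma-1}M^{-\gamma}$ for all $c$ and $1\le n\le M$.

**Assumption 4.3 (Limiting Density).** The counts are identically distributed. There is a positive continuous probability density $g$ on $(0,1)$ such that $M\Pr(x_c=n)-g(n/M)\to0$, uniformly for $n/M$ in compact subsets of $(0,1)$.

These assumptions describe the standard Dirichlet split. Divide $M$ samples of each category among $K$ clients in $\mathrm{Dir}_\beta$ proportions, rounding down. Then $x_c=\lfloor MB_c\rfloor$ with independent $B_c\sim\mathrm{Beta}(\beta,(K-1)\beta)$. If $(K-1)\beta\ge1$, all three assumptions hold with $\gamma=\min(\beta,1)$. The first two also allow missing categories and category sizes that differ by bounded factors.

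**Recovery threshold.** We first let the server see $d$ exactly.

**Theorem 4.4 (Threshold for exact recovery).** *Let $\mathbf T$ be uniform, fix $0<\varepsilon<1/2$, and let Assumptions 4.1 and 4.2 hold.*

*(i) If $C\le\mathcal L^{\sqrt2-\varepsilon}$, then DiscoPeel (Section 5) outputs the sorted histogram w.h.p., in time polynomial in $M$.*

*(ii) If $C\ge\mathcal L^{\sqrt2+\varepsilon}$ and Assumption 4.3 holds, then every decoder outputs the sorted histogram with probability $o(1)$.*

*Proof.* See Appendices A.2 and A.3.

The threshold exceeds every power of $\log M$, but it is smaller than every positive power of $M$.

**Leakage above the threshold.** Even when full recovery fails, many counts leak. Let a decoder output a list of $O(C)$ integers. Its *score* is the expected fraction of categories whose exact count is on the list. Dickman's function $\rho$ is the continuous function with $\rho=1$ on $[0,1]$ and $u\rho'(u)=-\rho(u-1)$ for $u>1$.

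**Theorem 4.5 (Exact leakage fraction).** *Let $\mathbf T$ be uniform, let $C=M^{\theta+o(1)}$ with $0<\theta<1$, and let Assumptions 4.1–4.3 hold. Every decoder has score at most $1-\rho(1/\theta)+o(1)$. This value is attained by the list*

$$\{v_p(F(x)):\ p\mid F(x),\ p>M^\theta\}.$$

*Proof.* See Appendix A.4.

A list chosen without seeing the report has score $o(1)$. With the report, the score tends to $\log2\approx0.69$ for $C=M^{1/2}$, and to about $0.95$ for $C=M^{1/3}$.

**Finite precision.** An exact real number can carry unlimited information, so one might suspect that these results are artifacts of precision. For fixed $C$, however, a report that is only a constant factor longer than the histogram already reveals it.

**Theorem 4.6 (Logarithmic precision suffices).** *For each fixed $C\ge2$ there is an effectively computable $A=A(C)$ with the following property. Let Assumptions 4.1 and 4.2 hold. Let $\mathbf T$ be any target whose unequal entries satisfy $|\log(\mathbf T_c/\mathbf T_{c'})|\ge1/M$. Then, with probability $1-M^{-\Omega(1)}$, a decoder given $N$ and any $\tilde d$ with $|\tilde d-d|\le M^{-A-2}$ recovers $x$ up to permutations that preserve $\mathbf T$.*

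*In particular, if the entries of $\mathbf T$ are distinct, it recovers the exact labeled category distribution.*

*Proof.* See Appendix A.5.

**Proposition 4.7 (Short reports).** *Fix $C$ and $\varepsilon>0$, and let Assumptions 4.1–4.3 hold. If a report together with $N$ takes at most $M^{C-\varepsilon}$ values, then every decoder recovers the sorted histogram from them with probability $o(1)$.*

*Proof.* W.h.p. all counts are at least $M/\log M$. Each such histogram has probability at most $(H\log M/M)^C$. With its randomness fixed, a decoder is correct on at most $C!\,M^{C-\varepsilon}$ histograms. ∎

Hence $(C-1-o(1))\log_2M$ bits are necessary, and Theorem 4.6 has the optimal order in $M$.

## 5. Decoding by Peeling

### 5.1. Framework

DiscoPeel has three steps: scheduling, testing and peeling. The last two are repeated for a bounded number of phases.

**Scheduling.** Set $\tau=\min(\gamma/3,\varepsilon/40)$. Fix $2=\alpha_1>\dots>\alpha_m=1/4$ with consecutive gaps at most $\varepsilon/4$. Put $y_0=M$ and $y_j=\mathcal L^{\alpha_j}$ for $j\ge1$. Let $r_y(n)$ be the largest divisor of $n$ whose prime factors all exceed $y$, and define

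$$\mathcal S_j=\{n:\ M^{1-\tau}<n\le M,\ \ r_{y_j}(n)\le M^{5\tau}\}.$$

Then $\mathcal S_0\supseteq\dots\supseteq\mathcal S_m$, so counts with large prime factors are handled first. Initialize $F=F(x)$.

**Testing.** In phase $j=1,\dots,m$, compute

$$W(n)=\prod_{p:\ v_p(F)=n}p$$

for each $n\in\mathcal S_{j-1}\setminus\mathcal S_j$. Accept $n$ if $W(n)>M^\tau$.

**Peeling.** At the end of the phase, divide $F$ by $n^n$ for each $n$ just accepted, and abort if a division is not exact. After phase $m$, output all accepted integers, padded with zeros.

### 5.2. Discussions

**Computation efficiency.** Since $F(x)\le M^{CM}$, it can be computed by rounding from $O(CM\log M)$ bits of $d$. Its prime factors are at most $M$, so trial division factors it in polynomial time.

**Privacy.** Ye et al. (2023) report similar accuracy for the KL, $\ell_1$, $\ell_2$ and cosine discrepancies. For the uniform target, the last three are functions of $(N,\sum_c|Cx_c-N|)$ or of $(N,\sum_cx_c^2)$. These pairs take $O(M^3)$ values for fixed $C$, so Proposition 4.7 rules out exact recovery when $C\ge4$. Coarse rounding of the KL value does the same. Neither statement is a differential privacy guarantee.

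**Scope.** Our results are asymptotic. The constant $A(C)$ in our proof is very large, and the decoder of Theorem 4.6 uses exhaustive search. We do not claim an attack on a 64-bit report at benchmark sizes.

## 6. Related Works

The closest works concern label inference and the arithmetic of integer sequences.

### 6.1. Label Inference

Label distributions can be estimated from model updates; see, for example, Nakarmi et al. (2026). Aggarwal et al. (2021) recover labels by factoring an exponentiated log-loss score, and our use of (1) follows the same idea. Their adversary chooses the predictions and plants a separate prime for each label. Our server chooses nothing. The primes come from the private counts, and their collisions create the threshold.

### 6.2. Entropy Values and Random Integers

Moon & Rosenberg (2026) show that Shannon entropy takes superpolynomially many values on the partitions of $N$, while the Gini–Simpson index takes quadratically many. Such counts do not decide whether a typical histogram is identifiable. Applied to uniform counts, Theorem 4.6 shows that for fixed $C$ the pair (size, entropy) takes $(1-o(1))M^C/C!$ values on $\{0,\dots,M\}^C$, even at logarithmic precision. This is asymptotically the largest possible number.

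Pomerance (1996) showed that $\mathcal L^{\sqrt2+o(1)}$ is the threshold for random integers up to $M$ to have a square subproduct. Croot et al. (2012) and Balister et al. (2018) sharpened this result. We borrow two ideas from that literature: singleton removal, and Schroeppel's comparison of the number of smooth integers with the number of primes. In that problem the integers are visible. Our decoder sees only the sums in (1), so it must also work out which primes are singletons.

Theorem 4.6 uses bounds for logarithms of rationals close to $1$, which go back to Shorey (1974). Its subdivision into small boxes is inspired by Bombieri & Pila (1989) and Habegger (2018).

## 7. Conclusions

A sufficiently precise KL discrepancy does not hide a client's counts. It reveals all of them up to $\mathcal L^{\sqrt2+o(1)}$ categories, and a fraction $1-\rho(1/\theta)$ of them at $M^\theta$ categories. For fixed $C$, logarithmic precision suffices. It remains open whether $(C-1+o(1))\log_2M$ bits are already enough.

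## A. Theoretical Analysis

### A.1. Preliminaries

Throughout, $M$ is sufficiently large. In impossibility proofs we fix the decoder's randomness. Let $\Psi(X,y)$ count the $y$-smooth integers up to $X$. We use three published results.

**Fact 1** (Dickman, 1930). For fixed $t>0$ and $0<\theta<1$, we have $\Psi(tM,M^\theta)\sim\rho(1/\theta)\,tM$. The function $\rho$ is positive.

**Fact 2** (Canfield et al., 1983). We have $\Psi(X,X^{1/u})=Xu^{-(1+o(1))u}$ as $u\to\infty$, provided $X^{1/u}\ge(\log X)^2$.

**Fact 3** (Waldschmidt, 2000, Theorem 9.1, specialized to rationals with $E=E^*=V$). Let $r_1,\dots,r_s$ be multiplicatively independent quotients of positive integers that are at most $U$. Let $b_1,\dots,b_s$ be integers, not all zero, with $|b_i|\le B$. If $e\le V\le U\le B$ and $V|\log r_i|\le\log U$ for all $i$, then

$$\log\Big|\sum_i b_i\log r_i\Big|\ \ge\ -\kappa(s)\Big(\frac{\log U}{\log V}\Big)^{s}\log B,$$

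where $\kappa(s)$ is effectively computable.

Put $\Lambda=H(1+\log M)$. For integers $n,q\ge1$ and any finite set $I$ of positive integers, Assumption 4.2 gives

$$\Pr(x_c=n)\le H\min(n^{-1},M^{-\gamma}), \tag{2}$$

$$\Pr(x_c\ne0,\ q\mid x_c)\le\Lambda/q, \tag{3}$$

$$\Pr(x_c\in I)\le (H/\gamma)\,(|I|/M)^\gamma. \tag{4}$$

For fixed $0<\tau<1/2$, call $x$ *$\tau$-typical* if its nonzero counts satisfy three conditions:

- each exceeds $M^{1-\tau}$;
- any two have greatest common divisor at most $M^\tau$;
- none is divisible by $q^2$ for an integer $q>M^\tau$.

If $C=M^{o(1)}$, then by (3) and (4) the probability that $x$ is not $\tau$-typical is at most

$$C(H/\gamma)M^{-\gamma\tau}+(C^2\Lambda^2+C\Lambda)\sum_{q>M^\tau}q^{-2}\le M^{-\gamma\tau+o(1)}. \tag{5}$$

Let $\operatorname{pow}(n)$ be the product of $p^{v_p(n)}$ over the primes with $v_p(n)\ge2$. The nonzero counts of a typical histogram are distinct. They also satisfy $\operatorname{pow}(x_c)\le M^{3\tau}$, because $v\le3\lfloor v/2\rfloor$ for $v\ge2$.

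We state two lemmas and defer their proofs to Appendices A.6 and A.7.

**Lemma A.1.** *With the notation of Section 5.1, uniformly in $c$, $1\le j\le m$ and $q\le M^\tau$,*

$$\Pr(x_c\in\mathcal S_j,\ q\mid x_c)\le q^{-1}\mathcal L^{-(1-7\tau)/(2\alpha_j)+o(1)}.$$

For the second lemma, let $\Phi(x)=\sum_cx_c\log(x_c/\mathbf T_c)=Nd+N\log N$.

**Lemma A.2.** *For fixed $C$ there is an effectively computable $A=A(C)\ge2$ with the following property. For every target $\mathbf T$ there is a set $\mathcal Q$ of at most $M^{1/20}$ positive integers, each at most $M^{4C^2}$, such that whenever $x,x'\in\{0,\dots,M\}^C$ satisfy $|\Phi(x)-\Phi(x')|\le M^{-A}$, some $Q\in\mathcal Q$ satisfies*

$$v_p(F(x))=v_p(F(x'))\quad\text{for all primes }p\nmid Q.$$

### A.2. Proof of Theorem 4.4(i)

Define $X_j=\{c:x_c\in\mathcal S_j\}$ and $F_j=\prod_{c\in X_j}x_c^{x_c}$. These depend only on $x$, not on the decoder's choices.

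By (5), w.h.p. $x$ is typical, and then $F_0=F(x)$. By Lemma A.1,

$$\Pr(X_m\ne\emptyset)\le C\mathcal L^{-2(1-7\tau)+o(1)}=o(1).$$

By induction on the phases, it suffices to show the following: w.h.p., for every $j$, phase $j$ applied to $F_{j-1}$ accepts exactly the counts indexed by $X_{j-1}\setminus X_j$.

#### A.2.1. Bounding missed counts

Put $\nu=\varepsilon/16$. We claim that, for $1\le j\le m$ and $q\le M^\tau$,

$$\sum_c\Pr(c\in X_{j-1},\ q\mid x_c)\le y_j^{1-2\nu}/q. \tag{6}$$

For $j=1$, this follows from (3) and $C\Lambda\le\mathcal L^{3/2}=y_1^{3/4}$. For $j\ge2$, the AM–GM inequality gives

$$\alpha_{j-1}+\frac{1-7\tau}{2\alpha_{j-1}}\ge\sqrt{2(1-7\tau)}\ge\sqrt2-\frac\varepsilon4.$$

By Lemma A.1, $q$ times the left side of (6) is then at most

$$\mathcal L^{\alpha_{j-1}-3\varepsilon/4+o(1)}\le\mathcal L^{\alpha_j-\varepsilon/4}\le y_j^{1-2\nu},$$

where the last step uses $\alpha_j\le2$. This proves (6).

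Fix $j$ and $c$, and condition on a nonzero value of $x_c$. Let $\mathcal P$ be the set of its prime factors above $y_j$, so $|\mathcal P|\le\log_2M$. For $c'\ne c$, let $G_{c'}$ be the product of the primes in $\mathcal P$ that divide $x_{c'}$, provided that $c'\in X_{j-1}$ and this product is at most $M^\tau$. Otherwise let $G_{c'}=1$. Put $G=\prod_{c'\ne c}G_{c'}$.

The factors $G_{c'}$ are independent. Summing over squarefree $q>1$ composed of primes in $\mathcal P$, and using (6), we get

$$\mathbb E\,G^\nu\le\exp\Big(y_j^{1-2\nu}\sum_qq^{\nu-1}\Big)\le\exp\Big(y_j^{1-2\nu}\big[(1+y_j^{\nu-1})^{|\mathcal P|}-1\big]\Big).$$

The exponent is $O(y_j^{-\nu}\log M)=o(1)$. Markov's inequality therefore gives $\Pr(G>M^\tau)\le2M^{-\nu\tau}$. There are $M^{o(1)}$ pairs $(j,c)$, so w.h.p. $G\le M^\tau$ for all of them.

Assume this event and typicality, and let $c\in X_{j-1}\setminus X_j$. Then $r_{y_j}(x_c)>M^{5\tau}$. By the gcd condition, every prime of $\mathcal P$ that divides another count indexed by $X_{j-1}$ also divides $G$.

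Delete from $r_{y_j}(x_c)$ all prime powers with exponent at least $2$, and then all primes dividing $G$. What remains exceeds $M^{5\tau-3\tau-\tau}=M^\tau$. Each remaining prime satisfies $v_p(F_{j-1})=x_c$. Hence $W(x_c)>M^\tau$, and $x_c$ is accepted.

#### A.2.2. Bounding false acceptances

Let $x$ be typical. Suppose that phase $j$, applied to $F_{j-1}$, accepts some $n\notin\{x_c:c\in X_{j-1}\}$. Call $(v_p(x_c))_{c\in X_{j-1}}$ the *pattern* of $p$.

The pattern of a prime dividing $W(n)$ is neither zero nor a standard basis vector. It therefore has two positive entries, or an entry that is at least $2$. By typicality, all primes with this pattern have product at most $M^\tau$.

Since $W(n)>M^\tau$, it has two prime factors $p,p'\le M^\tau$ with different patterns. Define

$$Z_c=\big(v_p(x_c)-v_{p'}(x_c)\big)x_c\ \text{ if }x_c\in\mathcal S_{j-1},\qquad Z_c=0\ \text{ otherwise}.$$

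Some $Z_c$ is nonzero, while $\sum_cZ_c=n-n=0$.

Now fix $j,p,p',c$ and condition on all other counts. The event that $Z_c\neq0$ and the sum vanishes prescribes one nonzero value $z$ for $Z_c$. This forces $x_c=|z|/i$ for an integer $1\le i\le\log_2M$. By (2), the event has probability at most $HM^{-\gamma}\log_2M$.

A union bound over $j,p,p',c$ gives total probability at most $M^{2\tau-\gamma+o(1)}=o(1)$. ∎

### A.3. Proof of Theorem 4.4(ii)

Let $y=\mathcal L^{1/\sqrt2}$, and let $\mathcal U$ be the set of $y$-smooth integers in $(M/4,M/2]$. Multiplying by a power of $2$ maps each $y$-smooth integer up to $M/2$ into $\mathcal U$. This map is at most $\log_2M$-to-one, so Fact 2 gives

$$|\mathcal U|\ge M\mathcal L^{-1/\sqrt2-o(1)}.$$

By Assumption 4.3, there is a constant $h>0$ with $\Pr(x_c=n)\ge h/M$ for all $n\in\mathcal U$. We can therefore generate $x$ as follows. Mark each category independently with probability $h|\mathcal U|/M$. Draw marked counts uniformly from $\mathcal U$, and draw the others from the residual distribution.

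The expected number of marks is at least $y\mathcal L^{\varepsilon-o(1)}$. So w.h.p. there are at least $k=\lceil y\rceil$ marks. Condition on the marks and on all counts except the first $k$ marked ones. These $k$ counts are independent and uniform on $\mathcal U$, and a successful decoder must identify their multiset. Each multiset has probability at most

$$k!/|\mathcal U|^k\le(k/|\mathcal U|)^k\le M^{-k/2}.$$

The report is determined by the sum of the $k$ counts and by their contributions to $v_p(F(x))$ for $p\le y$. Each of these quantities is a nonnegative integer below $M^2$. The conditional success probability is thus at most $M^{2\pi(y)+2-k/2}$. This is $o(1)$ because $\pi(y)=o(k)$. ∎

### A.4. Proof of Theorem 4.5

Assumption 4.3 gives $\Pr(x_c=0)\to0$. Approximating $g$ by step functions and applying Fact 1 gives

$$\Pr(x_c\text{ is }M^t\text{-smooth})\to\rho(1/t)\qquad(0<t<1). \tag{7}$$

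Fix $0<\eta<\min(\theta,1-\theta)$.

**Achievability.** Each nonzero count has fewer than $1/\theta$ prime factors above $M^\theta$, so the proposed list has size at most $C/\theta$.

Suppose that the largest prime factor $p$ of $x_c$ exceeds $M^{\theta+\eta}$. Given $x_c$, the probability that $p$ divides another nonzero count is at most $C\Lambda/p=o(1)$. By (3), the probability that $x_c$ is nonzero and divisible by the square of a prime above $M^\theta$ is also $o(1)$. Outside these two events, $v_p(F(x))=x_c$. By (7), the score is at least $1-\rho(1/(\theta+\eta))-o(1)$.

**Converse.** Let $y=M^{\theta-\eta}$. Condition on which counts are $y$-smooth and on the values of all other counts. The smooth counts remain independent. The report is determined by their sum and by $\pi(y)$ exponents, so it takes at most $M^{3(\pi(y)+1)}=e^{o(C)}$ values.

Fix one of these values, and let $I$ be the decoder's list for it. By (4), (7) and $|I|=O(C)=o(M)$, each smooth count lies in $I$ with conditional probability at most some $\zeta=o(1)$, uniformly in $I$. The probability that at least $\eta C$ smooth counts lie in $I$ is at most $2^C\zeta^{\eta C}\le e^{-C}$.

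A union bound over the reports shows that w.h.p. the output covers fewer than $\eta C$ smooth counts. The score is therefore at most $1-\rho(1/(\theta-\eta))+\eta+o(1)$.

Letting $\eta\to0$ in both bounds finishes the proof. ∎

### A.5. Proof of Theorem 4.6

Take $A$ and $\mathcal Q$ from Lemma A.2, and now set $\tau=1/(10C(C+3))$. Call $x$ *regular* if:

(a) $x$ is $\tau$-typical;

(b) $\gcd(x_c,Q)\le M^{1/10}$ for every nonzero $x_c$ and every $Q\in\mathcal Q$;

(c) $\big|\sum_cx_c\log(\mathbf T_{\sigma(c)}/\mathbf T_c)\big|>M^{-A}$ for every permutation $\sigma$ such that $\mathbf T_{\sigma(c)}\ne\mathbf T_c$ for some $c$ with $x_c\ne0$.

**Regularity is likely.** Condition (a) is covered by (5). Each $Q$ has $M^{o(1)}$ divisors, so by (3) condition (b) fails with probability at most $M^{1/20-1/10+o(1)}$.

For (c), fix $\sigma$ and $c$ with $\mathbf T_{\sigma(c)}\ne\mathbf T_c$, and condition on the other counts. The coefficient of $x_c$ has absolute value at least $1/M>2M^{-A}$. So at most one nonzero value of $x_c$ violates the inequality. By (2), condition (c) fails with probability $O(M^{-\gamma})$.

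**Regular histograms are separated.** Let $x,x'$ be regular with $|\Phi(x)-\Phi(x')|\le M^{-A}$, and take $Q$ from Lemma A.2. Put $P=\operatorname{pow}\big(\prod_{x_c\ne0}x_c\big)$, and define $P'$ likewise. With products over nonzero counts and ordered pairs, $P$ divides

$$\prod_c\operatorname{pow}(x_c)\prod_{c\ne c'}\gcd(x_c,x_{c'}).$$

Hence $P\le M^{\tau(3C+C^2)}=M^{1/10}$, and the same bound holds for $P'$.

Let $x_c\ne0$. The part of $x_c$ supported on primes dividing $P$ is at most $P$, and the rest is squarefree. If every prime factor of $x_c$ divided $PP'Q$, we would have

$$x_c\le PP'\gcd(x_c,Q)\le M^{3/10},$$

contradicting (a). So some prime $p\mid x_c$ does not divide $PP'Q$. For this prime,

$$x_c=v_p(F(x))=v_p(F(x')).$$

The right side is positive and $p\nmid P'$, so it is a count of $x'$.

By symmetry, $x$ and $x'$ have the same set of nonzero counts. These counts are distinct, so $x'_{\sigma(c)}=x_c$ for some permutation $\sigma$. Then $\Phi(x)-\Phi(x')$ equals the sum in (c). It follows that $\mathbf T_{\sigma(c)}=\mathbf T_c$ whenever $x_c\ne0$. Thus $x$ and $x'$ have the same multiset of counts on each level set of $\mathbf T$.

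**The decoder.** Output any regular $x'$ of size $N$ whose discrepancy is within $M^{-A-2}$ of $\tilde d$. If $x$ is regular, such an $x'$ exists, and

$$|\Phi(x)-\Phi(x')|\le2NM^{-A-2}\le M^{-A}.$$

The output is therefore correct up to a permutation preserving $\mathbf T$. ∎

### A.6. Proof of Lemma A.1

We use Rankin's trick. Write $y=y_j$. Each multiple $n\in\mathcal S_j$ of $q$ factors as $n=qrs$, where $r=r_y(n/q)\le M^{5\tau}$ and $s\ge M^{1-7\tau}$ is $y$-smooth. Apply (2) and sum over $r$. For $0<\delta<1/2$, the probability is at most

$$\frac{\Lambda}{q}\sum_{\substack{s\ge M^{1-7\tau}\\ s\ y\text{-smooth}}}\frac1s\ \le\ \frac\Lambda q\,M^{-(1-7\tau)\delta}\prod_{p\le y}\big(1-p^{\delta-1}\big)^{-1}.$$

Choose $\delta$ so that $y^\delta=\sqrt{\log M}/\log\log M$. Then $\delta\to0$ and $M^\delta=\mathcal L^{1/(2\alpha_j)+o(1)}$. The logarithm of the product is

$$O\Big(y^\delta\sum_{p\le y}\frac1p\Big)=O\big(\sqrt{\log M}\big)=o(\log\mathcal L).$$

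Since $\Lambda=\mathcal L^{o(1)}$, the lemma follows. ∎

### A.7. Proof of Lemma A.2

Put $\eta=1/(50C)$.

**Step 1: a gap for logarithms near zero.** Let $r_1,\dots,r_t$, with $t\le4C^2$, be quotients of integers in $[1,M]$ with $|\log r_i|\le M^{-\eta}$. Let $b_i$ be integers with $|b_i|\le M^{2C+2}$. We claim that, for an effectively computable $A_0=A_0(C)>0$,

$$\sum_ib_i\log r_i=0\qquad\text{or}\qquad\Big|\sum_ib_i\log r_i\Big|\ge M^{-A_0}. \tag{8}$$

Assume the sum is nonzero, and choose a maximal multiplicatively independent subfamily, say $r_1,\dots,r_s$. The vectors $(v_p(r_i))_p$ have entries of size at most $\log_2M$. By Cramer's rule, there are integers $\Delta\ne0$ and $a_{il}$, all of size at most $(t\log_2M)^t$, such that

$$\Delta\log r_i=\sum_{l\le s}a_{il}\log r_l.$$

So $\Delta\sum_ib_i\log r_i$ is a nonzero integer combination of $\log r_1,\dots,\log r_s$, with coefficients of size at most $M^{2C+3}$. Fact 3 with $U=M$, $V=M^\eta$ and $B=M^{2C+3}$ gives (8).

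**Step 2: boxes.** Set $A=A_0+2C+2$. Call $z=(x,x')\in\{0,\dots,M\}^{2C}$ *close* if $|\Phi(x)-\Phi(x')|\le M^{-A}$.

Partition $\{0,\dots,M\}$ into $\{0\}$ and the level sets of $n\mapsto\lfloor M^\eta\log n\rfloor$. Products of these cells partition $\{0,\dots,M\}^{2C}$ into at most

$$(M^\eta\log M+2)^{2C}\le M^{1/20}$$

boxes. In each box, choose close vectors $z^1,\dots,z^k$, with $k\le2C$, that form a basis for the span of all close vectors in that box. Let $Q\le M^{4C^2}$ be the product of all their nonzero coordinates. Let $\mathcal Q$ be the set of these integers $Q$.

**Step 3: an approximate relation becomes exact.** Let $z^0$ be a close vector, and let $z^1,\dots,z^k$ be the basis for its box. Cramer's rule gives integers $\lambda_j$ with

$$\sum_{j=0}^k\lambda_jz^j=0,\qquad\lambda_0\ne0,\qquad|\lambda_j|\le(2CM)^{2C}. \tag{9}$$

For $z=(x,x')$ write $R(z)=F(x)/F(x')$, and set $\Gamma=\sum_{j=0}^k\lambda_j\log R(z^j)$. The difference between $\Phi(x)-\Phi(x')$ and $\log R(z)$ is linear in $z$, so it cancels by (9). Since all the $z^j$ are close,

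$$|\Gamma|\le(2C+1)(2CM)^{2C}M^{-A}<M^{-A_0}.$$

Vectors in the same box have the same zero coordinates. For every other coordinate $i$, (9) gives $\sum_j\lambda_jz_i^j\log z_i^0=0$. Subtracting these identities yields

$$\Gamma=\sum_{j=1}^k\ \sum_{i:\,z_i^0\ne0}\pm\,\lambda_jz_i^j\log\frac{z_i^j}{z_i^0},$$

where the sign is $+$ for $i\le C$ and $-$ for $i>C$. Each logarithm has size at most $M^{-\eta}$, because $z^j$ and $z^0$ share a box. Each coefficient has size at most $M^{2C+2}$. So (8) applies and forces $\Gamma=0$, that is,

$$\prod_{j=0}^kR(z^j)^{\lambda_j}=1.$$

If $p\nmid Q$, then $v_p(R(z^j))=0$ for all $j\ge1$. Hence $\lambda_0\,v_p(R(z^0))=0$. Since $\lambda_0\ne0$, the lemma follows. ∎
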